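# Critical Entropy for State Critics under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic methods often pair a history-based policy with a critic which sees only the system state. The resulting gradients are biased, and training can be unstable. The same methods include an entropy bonus, which raises the question of how much entropy a state critic needs in order to be stable. We answer this question for the mean dynamics of tabular natural actor-critic, with an exact critic and returns in $[0,1]$. For two-step problems, the critical entropy weight is exactly the root $\lambda_*\approx0.2421$ of $4\lambda=\tanh(1/(2\lambda))$. Above it, learning converges globally, and its limit can be approximated in polynomial time. At every smaller weight, learning can fail to converge from almost every initialization, and approximating a rest point is PPAD-hard. For $T$-step problems, the critical weight is $\Theta(T^{1/4})$. For history-state critics, it is zero at every horizon.

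## 1 Introduction

An agent trained in simulation can use information which will be hidden from it after deployment. A common way to do so is to give the system state to the critic, while the policy receives only the observable history [18]. Baisero and Amato [2] showed that a critic which receives *only* the state is generally biased, and that its time-invariant value function need not be well-defined. They also observed a collapse in training performance, and suggested the ill-defined value function as an explanation. Adding a time index to the state makes the values well-defined.

However, bias describes a single update, and does not determine whether a sequence of updates settles. The value of a state averages over the histories which reach it, and each policy update changes that average. This feedback is opposed by another component of the algorithm in [2], the negative-entropy loss with weight $\lambda$. We ask how large $\lambda$ must be to overcome it.

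In this work, (a) we find the exact critical weight for two-step problems; (b) we show that, below it, even an exact timed critic can prevent convergence; (c) we show that the same weight separates polynomial time from PPAD-hardness; and (d) we prove that the critical weight for $T$-step problems lies between $T^{1/4}/30$ and $4T^{1/4}$ for all large $T$. None of these thresholds depends on the number of states, actions, or observations.

## 2 Related Work

The bias and variance of state critics are studied in [2, 13]. Convergence guarantees for asymmetric actor-critic concern critics which also receive the history or the agent's memory [3, 11], and recent work widens this unbiased family [7, 12]. To our knowledge, no sharp convergence threshold was known for the biased state critic.

It is known that smooth policy updates can stabilize approximate evaluation. Perkins and Precup [17] require a sufficiently small, problem-dependent Lipschitz constant. It is also known that sharp updates can fail, e.g., through multiple Boltzmann fixed points [1]. Closest to our work, Jehiel and Satpathy [10] study logit choice with values pooled over categories, and obtain multiple equilibria and cycles when choice is sufficiently sensitive. Non-convergence is shown for Markov decision problems in [20], and Gözel [9] analyzes how an aliased critic displaces the actor's limit in a linear-quadratic problem. Instability through pooling is therefore not new. Our contribution is to locate where it begins, how it scales with the horizon, and its computational cost.

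We borrow several techniques. Entropy is known to compensate for a bounded lack of monotonicity in games [8]. The potential in Lemma 4.6 comes from the Bellman-function proof of the Carleson embedding theorem [15]. Our two-step constructions are inspired by results on the instability [19], arbitrariness [14], and hardness [4] of exchange economies.

## 3 Background

**Notation.** We write $\sigma(z)=1/(1+e^{-z})$. Total variation distance is $\mathrm{TV}$, relative entropy is $\mathrm{KL}$, and $\chi^2(p\|q)=\sum_a(p_a-q_a)^2/q_a$. A dot denotes differentiation in training time $\tau$.

### 3.1 POMDPs

We consider finite, undiscounted POMDPs with steps $t=0,\dots,T-1$, and with state, action, and history variables $S_t,A_t,H_t$. The action set may depend on $t$. There is an initial observation, and later observations may depend on the whole transition $(s,a,s')$. Rewards $R(s,a)$ are nonnegative and sum to at most $1$ on every realizable trajectory.

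The time index is part of the state, and unrealizable states and histories are discarded. Policies $\pi(a;h)$ have full support. The belief $\Pr(s\mid h)$ does not depend on the policy.

### 3.2 Timed State Critics

A tabular state critic trained by one-step temporal differences has the fixed point

$$
\begin{aligned}
\mu(a\mid s)&=\textstyle\sum_h\Pr^\pi(h\mid s)\,\pi(a;h),\\
V^\pi(s)&=\textstyle\sum_a\mu(a\mid s)\,Q^\pi(s,a),\\
Q^\pi(s,a)&=R(s,a)+\mathbb E_{s'\mid s,a}[V^\pi(s')],
\end{aligned}
$$

with zero value after the last step. These are the timed value functions of [2, Appendix A]. They are also the values of the Markov policy $\mu$, so they lie in $[0,1]$. By induction on $t$, the pair $(S_t,A_t)$ has the same law under $\pi$ and $\mu$ [6].

### 3.3 Entropy-Regularized Actor-Critic

Up to a term which does not depend on $a$, the expected TD error at $(h,a)$ is

$$q^\pi(h,a)=\mathbb E_{s\mid h}[Q^\pi(s,a)].$$

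Let $\pi(a;h)\propto\exp(\theta(h,a)/\lambda)$. With entropy weight $\lambda$, the expected advantage actor-critic (A2C) update of $\theta(h,a)$ is $\Pr(h)\pi(a;h)/\lambda$ times the deviation of $(q^\pi-\theta)(h,a)$ from its mean under $\pi(\cdot;h)$. The natural gradient removes the prefactor. Up to the unit of time and shifts of $\theta$ which leave the policy unchanged, it gives

$$\dot\theta=q^\pi-\theta. \tag{1}$$

We study (1) on the cube $0\le\theta\le1$. The cube is forward invariant and contains all rest points, of which there is at least one by Brouwer's theorem. Rest points correspond exactly to the policies at which the ordinary expected A2C update vanishes.

**Definition 3.1.** A POMDP is *stable at* $\lambda$ if one rest point attracts the whole cube. The *critical weight* $\lambda_c(T)$ is the infimum of those $\lambda_0>0$ such that every $T$-step POMDP is stable at every $\lambda>\lambda_0$.

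With a history or history-state critic, $q^\pi(h,a)$ is the true history value [2], which depends only on the policy at later steps. Backward induction then gives stability at every $\lambda>0$.

## 4 Theory of Entropy-Regularized State Critics

In this section, we determine $\lambda_c(2)$, and then the growth of $\lambda_c(T)$.

Informally, entropy weakens the feedback through the critic in two ways. It limits how strongly the policy responds to a change in values. It also limits how differently two histories can behave in the same state, and hence how much their proportions matter. Sharp bounds must account for both effects.

**Methodology.** Fix a rest point $\theta^*$, and mark its policy, values, and expectations with a star. The relative entropy between the trajectory laws of $\pi^*$ and $\pi$ is

$$K=\sum_tK_t,\qquad K_t=\mathbb E^*\big[\mathrm{KL}(\pi^*\|\pi)(H_t)\big].$$

Let $f=q^\pi-q^*$, so that $\dot\theta=f-(\theta-\theta^*)$. At each history, the gradient of $\mathrm{KL}(\pi^*\|\pi)$ in $\theta$ is $(\pi-\pi^*)/\lambda$. Therefore

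$$\dot K_t=\mathbb E^*\Big[\tfrac1\lambda\langle\pi-\pi^*,f\rangle-\mathrm{KL}(\pi\|\pi^*)-\mathrm{KL}(\pi^*\|\pi)\Big], \tag{2}$$

with all terms evaluated at $H_t$. Whenever the policy converges, so does $q^\pi$, and (1) makes $\theta$ converge to a rest point. In particular, $K\to0$ implies $\theta\to\theta^*$.

### 4.1 Two Steps under High Entropy

Let $T=2$. The second-step targets $\mathbb E_{s\mid h}[R(s,a)]$ are constant, so the second-step policy reaches its limit at rate $e^{-\tau}$. Fix it at this limit for now.

Index first-step pairs by $k=(h,a)$, and let $x_k=\Pr(h)\pi(a;h)$. Let $r_k$ be the mean first reward, $p_{ks}=\Pr(S_1=s\mid k)$, and $u_{ks}$ the mean second reward given $k$ and $s$. Then

$$V(s)=\frac{\sum_kx_kp_{ks}u_{ks}}{\sum_kx_kp_{ks}},\qquad q_k(x)=r_k+\sum_sp_{ks}V(s). \tag{3}$$

**Lemma 4.1.** *Let $D=\tanh(1/(2\lambda))$. For positive probability vectors $x$ and $x'$,*

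$$\langle x-x',\,q(x)-q(x')\rangle\le\tfrac D4\,\langle x-x',\,\log x-\log x'\rangle.$$

*Proof.* Within the cube, the log-odds of any set of actions differ by at most $2/\lambda$ between two histories. Their action distributions are therefore within total variation

$$\max_z\,[\sigma(z+2/\lambda)-\sigma(z)]=D.$$

Hence, for each $s$, the numbers $u_{ks}$ lie in an interval of length $D$.

Let $y=x'+\rho(x-x')$ for $\rho\in[0,1]$, and put $\ell_k=(x_k-x'_k)/y_k$. Draw $k\sim y$ and then $s\sim p_{k\cdot}$. Differentiating (3) gives $dV(s)/d\rho=\mathrm{Cov}(\ell,u\mid s)$. Thus

$$
\begin{aligned}
\frac d{d\rho}\langle x-x',q(y)\rangle
&=\mathbb E\big[\mathbb E[\ell\mid s]\,\mathrm{Cov}(\ell,u\mid s)\big]\\
&\le\tfrac D2\,\mathbb E\Big[\,|\mathbb E[\ell\mid s]|\sqrt{\mathrm{Var}(\ell\mid s)}\,\Big]\\
&\le\tfrac D4\,\mathbb E[\ell^2]
=\tfrac D4\,\frac d{d\rho}\langle x-x',\log y\rangle .
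\end{aligned}
$$

Integrate over $\rho$. ∎

The function $4\lambda-\tanh(1/(2\lambda))$ is increasing. Its unique zero is $\lambda_*\approx0.2421$.

**Theorem 4.2.** *Every two-step POMDP is stable at every $\lambda>\lambda_*$.*

*Proof.* For $t=0$, the two expected relative entropies in (2) sum to $\langle x-x^*,\log x-\log x^*\rangle$, which is at least $K_0$. The second-step transient changes $q$ by $O(e^{-\tau})$. By Lemma 4.1,

$$\dot K_0\le-\Big(1-\frac D{4\lambda}\Big)K_0+O(e^{-\tau}), \tag{4}$$

so $K_0\to0$. We already know that $K_1\to0$. ∎

### 4.2 Two Steps under Low Entropy

Below $\lambda_*$, the feedback of a decision on its own value can cancel the restoring force of entropy to first order. Arbitrarily weak interactions between such decisions then control the dynamics.

Call a coordinate of $\theta$ *passive* if its target $q^\pi(h,a)$ is constant. The set on which passive coordinates equal their targets is invariant, and contains every rest point.

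**Lemma 4.3.** *Fix $0<\lambda<\lambda_*$ and an affine map $F:\mathbb R^n\to\mathbb R^n$. For every small $\eta>0$, there is a two-step POMDP with the following property. On the invariant set above, $n$ coordinates obey, after rescaling them and time,*

$$\dot\xi_i=-\xi_i^3+F_i(\xi)+e_i(\xi), \tag{5}$$

*and all other targets are functions of $\xi$. As $\eta\to0$, the error $e$ tends to zero in $C^1$ on bounded sets.*

*The cube lies in the region $\|\eta\xi\|_\infty\le2/\lambda$. There is a constant $B$, independent of $\eta$, such that within this region $\|\xi\|_\infty\ge B$ implies $\|\dot\xi\|_\infty\ge1$. These estimates are uniform in $n$ if $F$ has bounded coefficients and boundedly many nonzero entries per row and column.*

The construction is given in Appendix A.1.

**Theorem 4.4.** *For every $0<\lambda<\lambda_*$, there is a two-step POMDP with a unique rest point in which the policy fails to converge from almost every initialization. Consequently,*

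$$\lambda_c(2)=\lambda_* .$$

*Proof.* Apply Lemma 4.3 to $F(\xi)=(\xi_1-\xi_2,\ \xi_1+\xi_2)$, and first take $e=0$. With $\rho^2=\xi_1^2+\xi_2^2$, the radial and angular components of (5) vanish only if

$$\rho^2=\xi_1^4+\xi_2^4\ge\rho^4/2,\qquad \rho^2=\xi_1\xi_2(\xi_2^2-\xi_1^2)\le\rho^4/4 .$$

Together these force $\rho=0$. The Jacobian at the origin has eigenvalues $1\pm\mathrm i$.

For small $\eta$, the bound $B$ and $C^1$ convergence show that (5) still has exactly one zero, whose eigenvalues have positive real part. The full flow therefore has one rest point, which is linearly unstable. By the center-stable manifold theorem, the initializations converging to it have measure zero. From any other initialization, the policy cannot converge. ∎

The same threshold applies to any method which seeks these rest points. Call $\pi$ a *$\delta$-rest policy* if

$$\sum_t\mathbb E^\pi\big\|\pi(\cdot;H_t)-\mathrm{softmax}\big(q^\pi(H_t,\cdot)/\lambda\big)\big\|_1\le\delta .$$

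**Theorem 4.5.** *Fix a rational $\lambda>0$, and consider explicitly given two-step POMDPs. If $\lambda>\lambda_*$, a $\delta$-rest policy can be found in time polynomial in the input size and $1/\delta$. If $\lambda<\lambda_*$, finding one is PPAD-hard for inverse-polynomial $\delta$.*

The proof is in Appendix A.2. By contrast, an *optimal* policy for a two-step POMDP can be found in polynomial time by backward induction.

### 4.3 General Horizon under High Entropy

We first bound how advantages respond to a change of Markov policy. The constant does not depend on the horizon.

**Lemma 4.6.** *Let $\mu$ and $\mu^*$ be Markov policies with full support, and let $g=Q^\mu-Q^{\mu^*}$. With expectations under $\mu^*$, define*

$$\Gamma=\sum_t\mathbb E^*\big[\mathrm{Var}_{a\sim\mu^*(\cdot\mid S_t)}\,g(S_t,a)\big],\qquad X=\sum_t\mathbb E^*\big[\chi^2(\mu\|\mu^*)(S_t)\big].$$

*Then $\Gamma\le16X$.*

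*Proof.* Let $v=V^\mu-V^{\mu^*}$ and $c(s)=\sum_a(\mu-\mu^*)(a\mid s)\,Q^\mu(s,a)$. Let $\alpha(s)$ and $\beta(s)$ be the standard deviations of $Q^{\mu^*}(s,\cdot)$ and $g(s,\cdot)$ under $\mu^*(\cdot\mid s)$. A prime denotes evaluation at the next state. The Bellman equations and Cauchy–Schwarz give

$$\mathbb E^*[v'\mid s]=v-c,\qquad |c|\le(\alpha+\beta)\sqrt{\chi^2(\mu\|\mu^*)} .$$

Put $Z=\sum_t\mathbb E^*|vc|$ and $U=\sum_t\mathbb E^*[v^2\alpha^2]$, with terms evaluated at $S_t$. Since $|v|\le1$,

$$Z\le\sqrt X\,\big(\sqrt U+\sqrt\Gamma\big). \tag{6}$$

Because $g(s,a)=\mathbb E[v'\mid s,a]$, we have

$$\mathbb E^*[v'^2\mid s]\ge(v-c)^2+\beta^2\ge v^2-2vc+\beta^2 .$$

Summing over time, with $v=0$ at the end, gives $\Gamma\le2Z$.

To bound $U$, let $w(s)=\frac14+\mathbb E^*[\sum_{j\ge t}\alpha(S_j)^2\mid S_t=s]$. The terms $\alpha^2$ are conditional variances of orthogonal martingale increments of a return in $[0,1]$. Hence $\frac14\le w\le\frac12$. Also, $\mathbb E^*[w'\mid s]=w-\alpha^2$.

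Let $y=v/w$. Taking expectations in $v'^2/w'\ge2yv'-y^2w'$ gives

$$\mathbb E^*[v'^2/w'\mid s]\ge v^2/w-2yc+y^2\alpha^2 .$$

Summing over time yields $\sum_t\mathbb E^*[y^2\alpha^2]\le2\sum_t\mathbb E^*|yc|$. Since $2|v|\le|y|\le4|v|$, it follows that $U\le2Z$.

Now (6) gives $Z\le2\sqrt{2XZ}$. Thus $Z\le8X$ and $\Gamma\le16X$. ∎

**Theorem 4.7.** *Every $T$-step POMDP is stable at every $\lambda\ge\max\{20,\,4T^{1/4}\}$, with $K(\tau)\le e^{-\tau/3}K(0)$.*

*Proof.* We first bound the response of the actor. At each history, the variational formula for relative entropy gives

$$\tfrac1\lambda\langle\pi-\pi^*,f\rangle-\mathrm{KL}(\pi\|\pi^*)\le\log\mathbb E_{\pi^*}\big[e^{(f-\mathbb E_{\pi^*}f)/\lambda}\big]\le\frac{\mathrm{Var}_{\pi^*}f}{\lambda^2}.$$

The last step uses $|f|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$.

Let $\mu$ and $\mu^*$ be the Markov policies induced by $\pi$ and $\pi^*$. Define $g$ as in Lemma 4.6, and let $\bar g(s)=\sum_a\mu^*(a\mid s)g(s,a)$. Then $f(h,a)=\mathbb E_{s\mid h}[g(s,a)]$. State and action are independent given the history, so Jensen's inequality gives

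$$\mathbb E^*[\mathrm{Var}_{\pi^*}f(H_t,\cdot)]\le\mathbb E^*\big[(g(S_t,A_t)-\bar g(S_t))^2\big].$$

The right side depends only on the law of $(S_t,A_t)$, which $\pi^*$ shares with $\mu^*$. Its sum over $t$ is therefore $\Gamma$. By (2) and Lemma 4.6,

$$\dot K\le-K+16X/\lambda^2 . \tag{7}$$

Next, we bound $X$. Write $\mu-\mu^*=I_1+I_2$, where

$$I_1=\sum_h{\Pr}^*(h\mid s)\,(\pi-\pi^*)(\cdot;h),\qquad I_2=\sum_h\big({\Pr}^\pi-{\Pr}^*\big)(h\mid s)\,\pi(\cdot;h).$$

For the first term, note that $\pi/\pi^*\le e^{2/\lambda}\le2$, and that $(z-1)^2\le4(z-1-\log z)$ on $(0,2]$. With Cauchy–Schwarz, this gives

$$\sum_a\frac{I_1^2}{\mu^*}\le\mathbb E^*[\chi^2(\pi\|\pi^*)\mid s]\le4\,\mathbb E^*[\mathrm{KL}(\pi^*\|\pi)\mid s].$$

For the second term, let $d(s)=\mathrm{TV}(\Pr^\pi(\cdot\mid s),\Pr^*(\cdot\mid s))$. Every action probability lies between $e^{-1/\lambda}/|\mathcal A|$ and $e^{1/\lambda}/|\mathcal A|$. Hence $|I_2|\le2d(s)\sinh(1/\lambda)/|\mathcal A|$, and

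$$\sum_a\frac{I_2^2}{\mu^*}\le4e^{1/\lambda}\sinh^2(1/\lambda)\,d(s)^2\le\frac{5d(s)^2}{\lambda^2}.$$

Pinsker's inequality and the chain rule give $\mathbb E^*[d(S_t)^2]\le K/2$ for each $t$. Using $(I_1+I_2)^2\le2I_1^2+2I_2^2$, we obtain

$$X\le(8+5T/\lambda^2)\,K .$$

Substituting into (7),

$$\dot K\le-\Big(1-\frac{128}{\lambda^2}-\frac{80T}{\lambda^4}\Big)K\le-\frac K3 .\qquad∎$$

### 4.4 General Horizon under Low Entropy

To match the fourth root, we mix two kinds of histories on a ring. One kind drifts slowly around it, and the other does not. The critic predicts a drift determined by their proportions, and this prediction accumulates over the episode.

**Theorem 4.8.** *For all sufficiently large $T$ and every $0<\lambda\le T^{1/4}/30$, some $T$-step POMDP with two actions has at least three rest points. Consequently,*

$$\lambda_c(T)=\Theta(T^{1/4}).$$

*Proof.* Let $m=T-2$, $L=\lceil2\pi\sqrt m\rceil$, and $\omega=2\pi/L$. The actions are $\pm1$. An episode consists of an entry step, moves $k=0,\dots,m-1$, and a final step.

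*The ring.* On entry, independent uniform signs $b=(b_0,\dots,b_{m-1})$ are drawn. A ring state records only the time, $b$, and a position $j\in\mathbb Z_L$. Action $a$ at move $k$ adds $ab_k$ to $j$. The final step pays $(1+\cos(\omega j+\psi))/2$, for a phase $\psi$ chosen below. The ring emits no information. All densities below are relative to the uniform law on $\mathbb Z_L$.

The observed initial state is one of three types, with probabilities proportional to the following weights.

- The *chooser* has weight $1$. Action $+1$ enters the ring with density $1+\cos\omega j$. Action $-1$ ends the task with reward $r$.
- The *filler* has weight $1/2$, and enters the ring with density $1-\cos\omega j$.
- The *guide* has weight $1+2^m$, and is the only type which observes $b$ on entry. With probability $1/(1+2^m)$ it enters the ring uniformly. Otherwise it enters a separate *decoy*, and it is not told which occurred.

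At move $k$, the decoy stops visibly with probability $1/2$, and otherwise continues silently. A guide which has seen no stop is thus in the decoy with probability $d_k=2^{m-k}/(1+2^{m-k})\ge1/2$. A stop at move $k$ is followed by reward $1/(2d_k)$ if $a=b_k$. The decoy pays nothing else.

*Reduction to one equation.* Consider policies in which the chooser enters with probability $x$, the chooser and filler move uniformly, and the guide plays $b_k$ with probability $\sigma(1/(4\lambda))$. Actions with no effect are uniform. Ring values then depend only on $(k,j)$.

For the chooser and filler, $b_k$ is uniform and independent of $j$ given the history, so both moves have equal value. For a guide in the ring, $j$ is uniform given the history, so the ring again favors neither move. The decoy favors $b_k$ by $d_k\cdot\frac12\cdot\frac1{2d_k}=\frac14$.

Every rest condition therefore holds except possibly

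$$\lambda\log\frac x{1-x}=W(x)-r, \tag{8}$$

where $W(x)$ is the critic's value for the chooser's entry. Set $r=W(1/2)$. Since $W$ is bounded, (8) has at least three solutions whenever $W'(1/2)>4\lambda$.

*The derivative.* Guides have density $1$ at every move, and mean displacement $\kappa=\tanh(1/(8\lambda))$. The other two types have mean displacement $0$ and total density $1+(x-\frac12)(1+\cos^k\!\omega\,\cos\omega j)$. The induced Markov policy therefore has mean displacement

$$\Delta_k(j)=\frac{\kappa}{2+(x-\frac12)(1+\cos^k\!\omega\,\cos\omega j)} .$$

Let $J_k$ be the Markov walk with these displacements and initial density $1+\cos\omega j$. With $\Phi(x)=\mathbb E[e^{\mathrm i\omega J_m}]$, we have $W=\frac12+\frac12\mathrm{Re}(e^{\mathrm i\psi}\Phi)$. The function $\Phi$ does not depend on $\psi$.

At $x=1/2$ the walk is homogeneous. Let $\zeta=\cos\omega+\mathrm i\frac\kappa2\sin\omega$. Since $L\ge4$, we have $\mathbb E[e^{\mathrm i\omega J_k}]=\zeta^k/2$ and $\mathbb E[e^{2\mathrm i\omega J_k}]=0$. Differentiating one transition at a time,

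$$
\begin{aligned}
\Phi'(\tfrac12)
&=\sum_{k<m}\mathrm i\sin\omega\;\zeta^{m-k-1}\,\mathbb E\big[\partial_x\Delta_k(J_k)\,e^{\mathrm i\omega J_k}\big]\\
&=-\frac{\mathrm i\kappa\sin\omega}8\sum_{k<m}\zeta^{m-k-1}\big(\zeta^k+\cos^k\omega\big)\\
&=-\frac{\mathrm i\kappa}8\,m\,\zeta^{m-1}\sin\omega-\frac{\zeta^m-\cos^m\omega}4 .
\end{aligned}
$$

Choose $\psi$ so that $W'(1/2)=|\Phi'(1/2)|/2$. As $\cos\omega\le|\zeta|\le1$,

$$W'(\tfrac12)\ge\frac\kappa{16}\,m\sin\omega\cos^m\omega-\frac14=\frac\kappa{16}\big(e^{-1/2}+o(1)\big)\sqrt T-\frac14 .$$

At $\lambda=T^{1/4}/30$, this bound equals $(900e^{-1/2}/128+o(1))\lambda$. The constant exceeds $4.26$, so the bound exceeds $4\lambda$ for large $T$. Decreasing $\lambda$ increases $\kappa$, which preserves the inequality. Theorem 4.7 supplies the matching upper bound. ∎

## 5 Interpretations of the Critical Weight

**States as Consumers.** Put $w_{ks}=p_{ks}u_{ks}$ in (3). The bias of the two-step critic at $k$ is

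$$\sum_s\Big(p_{ks}\frac{\langle w_{\cdot s},x\rangle}{\langle p_{\cdot s},x\rangle}-w_{ks}\Big). \tag{9}$$

This is exactly the excess demand for good $k$ in a Leontief exchange economy. The policy $x$ is the price vector, and state $s$ is a consumer who owns $w_{\cdot s}$ and wants goods in the proportions $p_{\cdot s}$. The bias thus drives a price-adjustment process in the class of economies which Scarf [19] used to demonstrate instability.

**Horizon as Gain.** The exponent $1/4$ reflects three factors in the feedback loop of Theorem 4.8. A change in value alters the proportions of histories with gain of order $1/\lambda$. Those histories behave differently by an amount of order $1/\lambda$. Bootstrapping then amplifies the change in behavior by order $\sqrt T$. Stability is lost when the product $\sqrt T/\lambda^2$ is large.

**Entropy as a Remedy.** At weights of order $T^{1/4}$, every action probability is within a factor $1+O(T^{-1/4})$ of uniform. A weight which stabilizes every long-horizon problem therefore leaves the policy almost no preference between actions.

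## 6 Conclusions

A well-defined and perfectly learned state critic can still destabilize the actor which it trains. We found the entropy weight needed to rule this out: exactly $\lambda_*$ for two steps, where it is also a computational threshold, and $\Theta(T^{1/4})$ in general. History-state critics are stable at every positive weight, which adds a dynamical argument to the case made for them in [2].

These are worst-case results for tabular policies and exact critics. The statements about rest points apply to ordinary A2C, while those about trajectories concern its natural-gradient mean dynamics. Our oscillating examples have small amplitude, and we do not claim that they explain the collapse observed in [2]. The long-horizon example proves multiplicity rather than oscillation, and uses exponentially many states and exponentially rare histories. The exact value of $\lambda_c(T)$ for $T\ge3$ remains open.

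## A Additional Proofs

### A.1 Proof of Lemma 4.3

The observed initial state is a *type*, drawn in proportion to its weight. The first step offers one action *go* and $N$ copies of an action *stay*. The second step offers actions $+$ and $-$. A $\pm$ state pays $1$ for the matching action and $0$ for the other. Passive coordinates are fixed at their targets throughout.

**Critical units.** For each $i\le n$, create a type called *unit $i$*, of weight $1$. Staying pays $r$ and nothing afterwards. Going leads with probability $\nu$ to a $+$ state $s_i$, which the agent observes, and otherwise to a *side branch*. With $z_i=(\theta(i,\mathrm{go})-r)/\lambda$, the unit goes with probability

$$x_i=e^{z_i}/(N+e^{z_i}).$$

In the side branch, the sign of the state is uniform, and the agent sees a hint which is correct with probability $3/4$. Its mean reward is $\sigma(1/(2\lambda))>\frac12$ after a correct hint, and $\sigma(-1/(2\lambda))<\frac12$ after an incorrect one. Side states record the type, sign, and hint, so their values are constant.

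Give each unit a *bystander* type of weight $1/((N-1)\varepsilon)$. Whatever its action, it moves to $s_i$ with probability $\varepsilon$, and otherwise to its own $-$ state. It does not observe which. At $s_i$, the unit earns $u_1=\sigma(1/\lambda)$ and the bystander earns $u_0=\sigma((2\varepsilon-1)/\lambda)$. By (3),

$$V(s_i)=u_0+\frac{(u_1-u_0)\,x_i}{x_i+1/(N-1)}=u_0+D'\sigma(z_i),\qquad D'=(u_1-u_0)\Big(1-\frac1N\Big).$$

As $N\to\infty$ and $\varepsilon\to0$, we have $D'\to\tanh(1/(2\lambda))>4\lambda$. Fix $N$ and $\varepsilon$ with $D'>4\lambda$, and set $\nu=4\lambda/D'$. Let $r\in(0,1)$ be the critic's value of going at $z_i=0$. Then (1) becomes

$$\dot z_i=2\tanh(z_i/2)-z_i=-z_i^3/12+O(z_i^5). \tag{10}$$

**Couplings.** Write $F$ as a sum of terms, one for each nonzero coefficient. Each term involves a set $I$ of at most two units. For this term, add a type $0$ of weight $x_0=1$ which always enters a side branch.

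We create a shared $+$ state as follows. For each $j\in I\cup\{0\}$, redirect to it a probability $p_j>0$ of the transitions leading to $+$ side states, keeping their hints. Beliefs about the sign are unchanged, and so are the second-step policy and the true values.

By mixing correct and incorrect hints, we can give type $j$ mean reward $\frac12+w_j/p_j$ at the shared state, for any sufficiently small signed vector $w$. By (9), this adds

$$E_i^{p,w}(x)=p_i\frac{\langle w,x\rangle}{\langle p,x\rangle}-w_i$$

to the value of going for unit $i$. This field is linear in $w$ and unchanged by scaling $p$. Any finite number of shared states can therefore be fitted into the side branches.

We claim that these fields span all pairs of a value and a Jacobian at the point $z=0$. Take $p=(1,\epsilon y)$ with $y>0$, and let $w$ be the $j$-th basis vector. With gradients and inner products in the variables $(x_i)_{i\in I}$,

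$$E^{p,w}=x_j\nabla\log(1+\epsilon\langle y,x\rangle)-\nabla x_j .$$

The span of the pairs is finite-dimensional, hence closed, so it contains each Taylor coefficient in $\epsilon$. These are the pairs of $\nabla x_j$ and, up to nonzero factors, of $x_j\nabla\langle y,x\rangle^d$ for $d\ge1$. The powers $\langle y,x\rangle^d$ with $y>0$ span the homogeneous polynomials of degree $d$. We therefore obtain $x_j\nabla\varphi$ for every polynomial $\varphi$, including the case $j=0$. Every polynomial field $P$ satisfies

$$P=\sum_{j\in I}\big(\nabla(x_jP_j)-x_j\nabla P_j\big),$$

which proves the claim. It also holds in the coordinates $z$, since $z\mapsto x$ is a local diffeomorphism.

Fix finitely many shared states whose fields span, and a linear rule for choosing their vectors $w$. Doing so for each term lets us add to (10) any sufficiently small affine field $G(z)$ made of those terms. It comes with a smooth remainder which is linear in $G$, and whose value and Jacobian vanish at $0$.

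**Rescaling.** Choose $G(z)=\frac{\eta^3}{12}F(z/\eta)$, whose coefficients are $O(\eta^2)$. Put $\xi=z/\eta$, and use the time variable $\eta^2\tau/12$. On $\|z\|_\infty\le2/\lambda$,

$$\dot\xi_i=\frac{12}{\eta^3}\big(2\tanh(\eta\xi_i/2)-\eta\xi_i\big)+F_i(\xi)+O(\eta\|\xi\|_\infty^2),$$

and the last term has derivative $O(\eta\|\xi\|_\infty)$. This proves (5).

On the same region, $|2\tanh(z_i/2)-z_i|\ge c|z_i|^3$ for some $c>0$. At a coordinate of largest magnitude $M=\|\xi\|_\infty$, we therefore have

$$|\dot\xi_i|\ge12cM^3-O(1+M^2),$$

which provides $B$. Under the sparsity assumption, each unit takes part in boundedly many terms, so none of the constants depends on $n$. ∎

### A.2 Proof of Theorem 4.5

**Above the threshold.** Constants may depend on $\lambda$. Set the second-step coordinates to their targets. Starting from zero, update the first-step coordinates by $\theta\leftarrow\theta+\alpha(q-\theta)$ with $0<\alpha\le1$, which preserves the cube.

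The second derivative of $K_0$ in any direction with entries in $[-1,1]$ is at most $1/\lambda^2$. By (4), each update therefore gives

$$K_0^{\rm new}\le\Big(1-\alpha\big(1-\tfrac D{4\lambda}\big)\Big)K_0+\frac{\alpha^2}{2\lambda^2}.$$

Initially $K_0\le1/\lambda$. After $O(\alpha^{-1}\log\alpha^{-1})$ updates, $K_0=O(\alpha)$, and Pinsker's inequality gives $\|x-x^*\|_1=O(\sqrt\alpha)$.

From (3),

$${\Pr}^*(s)\,\big(V^*(s)-V(s)\big)=\sum_k(x_k^*-x_k)\,p_{ks}\,\big(u_{ks}-V(s)\big).$$

Hence $\sum_kx_k^*|q_k-q_k^*|\le\|x-x^*\|_1$. Moreover, $\mathrm{softmax}(q/\lambda)$ is proportional to $\pi^*e^{(q-q^*)/\lambda}$, with $|q-q^*|\le1$. Its expected $\ell_1$ distance from $\pi^*$ is thus $O(\sqrt\alpha)$, as is that of $\pi$.

It suffices to take $\alpha$ to be a small multiple of $\delta^2$. Rounding errors of $O(\alpha^2)$ per coordinate and update do not change these bounds.

**Below the threshold.** We reduce from threshold games [16]. Given a directed graph with in- and out-degrees at most two, it is PPAD-hard to find numbers $y_v\in[0,1]$ such that

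$$\sum_{u\to v}y_u<0.4\ \Rightarrow\ y_v\ge0.9,\qquad \sum_{u\to v}y_u>0.6\ \Rightarrow\ y_v\le0.1 .$$

This is [5, Theorem 4.23] with accuracy $0.1<1/6$.

Use three units per vertex, $n$ in total, with

$$F_{v,1}=\tfrac14-\tfrac14\sum_{u\to v}(1+\xi_{u,3}),\qquad F_{v,2}=\xi_{v,1},\qquad F_{v,3}=\xi_{v,2}.$$

Suppose that

$$|\xi_i^3-F_i(\xi)|\le0.01\quad\text{for every unit } i. \tag{11}$$

Then $M=\|\xi\|_\infty$ satisfies $M^3\le\max\{M,\frac14+\frac M2\}+0.01$, so $M\le1.01$. Let $y_v$ be $(1+\xi_{v,3})/2$ clipped to $[0,1]$. If $\sum_{u\to v}y_u<0.4$, then $F_{v,1}\ge0.04$. Applying (11) three times gives $\xi_{v,1}>0.31$, $\xi_{v,2}>0.66$, and $\xi_{v,3}>0.86$, so $y_v>0.9$. The other implication is symmetric. Thus (11) solves the game.

It remains to obtain (11) from a $(\delta_0/n)$-rest policy of the POMDP in Lemma 4.3. Fix $\eta$, independently of $n$, so that $\|e\|_\infty\le0.005$ on $\|\xi\|_\infty\le B$.

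Each type has probability $\Theta(1/n)$, so its first-step residual is $O(\delta_0)$. For small $\delta_0$, every first action then has probability bounded below. Every realizable second-step history consequently has probability $\Omega(1/n)$, and its policy is within $O(\delta_0)$ of its limit.

Recover $z_i$ from the probability $x_i$ of going. The first-step residual gives $z_i=(q(i,\mathrm{go})-r)/\lambda+O(\delta_0)$. Hence $\|z\|_\infty\le2/\lambda$, and the right side of (5) is $O(\delta_0/\eta^3)$. For a sufficiently small constant $\delta_0$, Lemma 4.3 gives $\|\xi\|_\infty<B$, and (11) follows.

Finally, the construction has $O(n)$ states and uses finitely many real constants, none depending on the graph. Replacing them by sufficiently accurate rationals adds only $O(\delta_0)$ to these estimates. The reduction is therefore polynomial. ∎
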